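\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\U}{U}

\title[An elliptic power series identity]{An elliptic power series identity and its converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A power series identity conjectured by Lehner, Wettig, Guhr and Wei and proved by He expands a Bessel-type integral over $\U(m+n)$ in two blocks of variables. It is shown to be a limit of an identity of formal power series for a balanced Gauss series with elliptic coefficients. This identity persists when Schur functions are replaced by elliptic Macdonald polynomials. Conversely, a series with nonzero Schur coefficients which satisfies an identity of He's shape for all $m,n$ is either a product over its variables, up to a Gaussian factor in the degree, or a limit of the elliptic series. Among these series, only the products have an analogous expansion in three blocks.
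\end{abstract}
\maketitle

\section{Introduction}
Lehner, Wettig, Guhr and Wei \cite{LWGW} reduced a determinantal formula for a Bessel-type integral over the unitary supergroup to a conjectural identity of power series. He \cite{He} proved the identity, with an extra parameter, by applying the Cartan decomposition to an integral over $\U(m+n)$. The identity writes an antisymmetric series in terms of two blocks of variables which interact only through a product over pairs. This paper asks which other series have such an expansion. The answer is a family with elliptic coefficients, of which the Bessel series is a degenerate member.

Vectors are set in bold, with $\mathbf z^{\mathbf k}=\prod_i z_i^{k_i}$ and $\Delta(\mathbf z)=\prod_{i<j}(z_i-z_j)$. Fix $m,n\geq1$. Sums over $\mathbf k$ run over $\mathbf Z_{\geq0}^{m+n}$, and $\mathbf k_1$, $\mathbf k_2$ consist of the first $m$ and the last $n$ entries of $\mathbf k$. In this notation \cite[Theorem 1]{He} reads
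\begin{equation}
\label{eq: He}
\sum_{\mathbf k}\frac{\Delta(\mathbf k)\,\mathbf z^{\mathbf k}}{\prod_i k_i!\,\Gamma(k_i-s+1)}
=\sum_{\mathbf k}\frac{\Delta(\mathbf k_1)\Delta(\mathbf k_2)\,\mathbf z^{\mathbf k}}{\prod_i k_i!\,\Gamma(k_i-s+1)}\prod_{i\leq m<j}\frac{z_i-z_j}{k_i+k_j-s+1}.
\end{equation}

Throughout,
\begin{equation*}
[x]=e^{\eta x^2}\sigma(x;g_2,g_3),\qquad \eta,g_2,g_3\in\mathbf C,
\end{equation*}
where $\sigma$ is the Weierstrass sigma function. Special cases are $[x]=x$, $[x]=\sinh x$ and, up to a constant factor, the Jacobi function $\vartheta_1$. Put $[x]_k=[x][x+1]\dotsm[x+k-1]$ and $\Delta[\mathbf k]=\prod_{i<j}[k_i-k_j]$. All series are formal power series. The first result extends \eqref{eq: He}.

\begin{theorem}
\label{thm: identity}
Let $a,b\in\mathbf C$ and $c=a+b+m+n-1$, and assume that $[1+k]$ and $[c+k]$ are nonzero for all integers $k\geq0$. Let $n_i=n$ for $i\leq m$ and $n_i=m$ for $i>m$, and let $C(x)=\prod_{i=0}^{m-1}\prod_{j=0}^{n-1}[x+i+j]$. Then
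\begin{equation}
\label{eq: identity}
\begin{split}
&C(a)C(b)\sum_{\mathbf k}\Delta[\mathbf k]\prod_i\frac{[a]_{k_i}[b]_{k_i}}{[1]_{k_i}[c]_{k_i}}\,\mathbf z^{\mathbf k}
\\&\qquad=\sum_{\mathbf k}\Delta[\mathbf k_1]\Delta[\mathbf k_2]\prod_i\frac{[a]_{k_i+n_i}[b]_{k_i+n_i}}{[1]_{k_i}[c]_{k_i}}\prod_{i\leq m<j}\frac{z_i-z_j}{[k_i+k_j+c]}\,\mathbf z^{\mathbf k}.
\end{split}
\end{equation}
\end{theorem}

To recover \eqref{eq: He}, take $[x]=x$ and $c=1-s$, replace $\mathbf z$ by $\mathbf z/(ab)$, divide by $(ab)^{mn}\Gamma(c)^{m+n}$, and let $a\to\infty$ with $c$ fixed. Positive integers $s$ are reached by continuity.

Theorem \ref{thm: identity} is the Schur case of an identity with one more parameter. Fix $\delta,\kappa\in\mathbf C$, and define the content and the hook length of a box $p=(i,j)$ of a partition $\lambda$ by
\begin{equation*}
\chi(p)=(j-1)\delta-(i-1)\kappa,\qquad h(p)=(\lambda_i-j+1)\delta+(\lambda_j'-i)\kappa.
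\end{equation*}
For $\alpha,\beta\in\mathbf C$ and $\gamma=\alpha+\beta$, set
\begin{gather*}
w_\lambda=\prod_{p\in\lambda}\frac{[\alpha+\chi(p)][\beta+\chi(p)]}{[h(p)][\gamma+\chi(p)]},\qquad
\omega(x)=\frac{[x][x+\delta-\kappa]}{[x+\delta][x-\kappa]},\\
K(\mu,\nu)=w_\mu w_\nu\prod_{p\in\mu,\ p'\in\nu}\omega\bigl(\gamma+\chi(p)+\chi(p')\bigr).
\end{gather*}
Let $P_\lambda$ be the elliptic Macdonald polynomial, defined in Section \ref{sec: polynomials}. It is a Jack polynomial when $[x]=x$, a Macdonald polynomial when $[x]=\sinh x$, and the ordinary Schur polynomial $s_\lambda$ whenever $\kappa=\delta$.

\begin{theorem}
\label{thm: macdonald}
Let $\gamma=\alpha+\beta$, and assume that $[(i+1)\delta+j\kappa]$ and $[\gamma+i\delta-j\kappa]$ are nonzero for all integers $i,j\geq0$. Then
\begin{equation*}
\sum_\lambda w_\lambda P_\lambda(z_1,\dotsc,z_{m+n})=\sum_{\mu,\nu}K(\mu,\nu)P_\mu(z_1,\dotsc,z_m)P_\nu(z_{m+1},\dotsc,z_{m+n}).
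\end{equation*}
\end{theorem}

No integral is used in the proof. Instead, the right side is shown to be unchanged when one variable is moved from one block to the other. For $\alpha$ a negative integer multiple of $\delta$ this reduces to a theta function identity of Kajihara and Noumi \cite{KN}, and ellipticity in $\alpha$ gives the general case.

The third result is a converse to Theorem \ref{thm: identity}. Let $F=\sum_\lambda f_\lambda s_\lambda$ have complex coefficients and $f_\emptyset=1$. Say that $F$ \emph{splits} if for all $m,n\geq1$ there are functions $A$, $B$ and a nowhere vanishing function $G$, which may depend on $m$ and $n$, such that
\begin{equation}
\label{eq: split}
\Delta(\mathbf z)F(z_1,\dotsc,z_{m+n})=\sum_{\mathbf k}A(\mathbf k_1)B(\mathbf k_2)\prod_{i\leq m<j}\bigl((z_i-z_j)G(k_i+k_j)\bigr)\,\mathbf z^{\mathbf k}.
\end{equation}
No formula for $f_\lambda$, $A$, $B$ or $G$ is presupposed. There are two sources of examples. An \emph{elliptic Gauss series} is a series $\sum_\lambda\xi^{|\lambda|}w_\lambda s_\lambda$ with $\delta=\kappa=1$ in which $\xi$ and all the factors of all the $w_\lambda$ are nonzero. It splits by Theorem \ref{thm: identity}. A series is of \emph{product type} if
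\begin{equation*}
\sum_\lambda\zeta^{-\binom{|\lambda|}2}f_\lambda s_\lambda(\mathbf z)=\prod_iH(z_i)
\end{equation*}
for some $\zeta\neq0$ and some power series $H$ with $H(0)=1$. It splits for a trivial reason, with $G(k)=\zeta^{\binom k2}$.

\begin{theorem}
\label{thm: converse}
Suppose that $F$ splits, that all $f_\lambda$ are nonzero, and that $F$ is not of product type. Then $F$ is a coefficientwise limit of elliptic Gauss series. Moreover, among series which split and have nonzero coefficients, $F$ is determined by the six coefficients $f_\lambda$ with $1\leq|\lambda|\leq3$.
\end{theorem}

The six coefficients correspond to the six parameters $\alpha,\beta,\xi,\eta,g_2,g_3$. Some nonvanishing assumption is needed, since $1+\sum_{k\geq1}f_ks_{(k)}$ splits for arbitrary nonzero $f_k$. The proof also shows that the number of blocks cannot be raised to three (Corollary \ref{cor: three}).

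The closest earlier results concern the degenerate choices of $[x]$. If $[x]=x$ and $\alpha$ is a positive integer multiple of $\kappa$, then Theorem \ref{thm: macdonald} is a restatement of the Hua--Kadell integral of two Jack polynomials \cite{Hua,Kad}. The case $[x]=\sinh x$ is related in the same way to the $q$-analogues of that integral \cite{War,ARW}. No novelty is claimed for these two degenerations. Nakahama \cite{Nak} found related product formulas on bounded symmetric domains, and the degenerate forms of the product over pairs of boxes in $K(\mu,\nu)$ occur in Mickler's identities for Jack and Macdonald Littlewood--Richardson coefficients \cite{Mic1,Mic2}. Albion, Rains and Warnaar \cite{ARW} have an elliptic Hua--Kadell integral of a different kind, in which the polynomials are replaced by elliptic interpolation functions. Here the dependence on $\mathbf z$ stays polynomial and only the coefficients become elliptic. The elliptic case of Theorems \ref{thm: identity} and \ref{thm: macdonald}, and Theorem \ref{thm: converse}, appear to be new.

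Sections \ref{sec: polynomials} and \ref{sec: theta} collect known material, and Sections \ref{sec: proof} and \ref{sec: converse} prove the theorems. Section \ref{sec: probability} restates the identity in terms of random representations of the unitary group.

\section{Elliptic Macdonald Polynomials}
\label{sec: polynomials}
This section defines $P_\lambda$ and records one property of its branching coefficients. Standard references are \cite{Mac} for symmetric functions and \cite[Ch.~XX]{WW} for elliptic functions.

The function $[x]$ is odd in $x$ and entire in $(x,\eta,g_2,g_3)$. If $g_2^3\neq27g_3^2$, its zeros form a lattice $L$, and
\begin{equation}
\label{eq: elliptic}
\frac{[x+x_1][x+x_2]}{[x+x_3][x+x_4]}\quad\text{is $L$-periodic in $x$ when }x_1+x_2=x_3+x_4.
\end{equation}
Call the parameters \emph{generic} if $g_2^3\neq27g_3^2$, if $i\delta+j\kappa\notin L$ for all $(i,j)\in\mathbf Z^2\setminus\{0\}$, and if $\gamma+i\delta+j\kappa\notin L$ for all $(i,j)\in\mathbf Z^2$. Generic parameters are dense. Each coefficient in Theorem \ref{thm: macdonald} is a finite sum whose denominators are nonzero under the hypotheses of that theorem. By continuity it is therefore enough to treat generic parameters, and these are assumed until Theorem \ref{thm: macdonald} has been proved.

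For a partition $\mu$, let
\begin{equation*}
u_j(\mu)=(j-1)\delta-\mu_j'\kappa
\end{equation*}
be the content of the first vacant box in column $j$. Write $\lambda\succ\mu$ if $\lambda/\mu$ is a horizontal strip. In that case let $I$ be the set of columns meeting $\lambda/\mu$, write $u_j=u_j(\mu)$, and put
\begin{equation*}
\psi_{\lambda/\mu}=\prod_{\substack{j<i\\ i\in I,\ j\notin I}}\frac{[u_i-u_j-\delta][u_i-u_j+\delta-\kappa]}{[u_i-u_j][u_i-u_j-\kappa]}.
\end{equation*}
In zero variables let $P_\emptyset=1$ and $P_\lambda=0$ for $\lambda\neq\emptyset$. Then define recursively
\begin{equation}
\label{eq: branching}
P_\lambda(\mathbf x,z)=\sum_{\mu\prec\lambda}\psi_{\lambda/\mu}\,z^{|\lambda/\mu|}P_\mu(\mathbf x).
\end{equation}
For $[x]=\sinh x$ this is Macdonald's tableau formula \cite[Ch.~VI, \S\S6--7]{Mac} with $q=e^{2\delta}$ and $t=e^{2\kappa}$. For $\kappa=\delta$ every $\psi_{\lambda/\mu}$ equals $1$, so that $P_\lambda=s_\lambda$. Elliptic lifts of this formula were studied in \cite{AKMM,MMZ}. The $\psi_{\lambda/\mu}$ are also the Pieri coefficients of van Diejen and G\"orbe \cite{DG}, with the partitions conjugated.

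For $\mathbf u\in\mathbf C^M$ and $I\subseteq\{1,\dotsc,M\}$, and for $\lambda_1\leq M$, let
\begin{equation*}
V_I(\mathbf u)=\prod_{i\in I,\ j\notin I}\frac{[u_i-u_j-\delta]}{[u_i-u_j]},\qquad d_\lambda=\prod_{p\in\lambda}\frac{[M\delta-\chi(p)]}{[h(p)]}.
\end{equation*}
The next lemma is essentially \cite[Lemma 2.1 and (3.6b)]{DG}. A proof is included because the conventions differ.

\begin{lemma}
\label{lemma: gauge}
Let $\mu_1\leq M$, $\mathbf u=(u_1(\mu),\dotsc,u_M(\mu))$ and $I\subseteq\{1,\dotsc,M\}$. If adding one box to each column in $I$ turns $\mu$ into a partition $\lambda$, then $V_I(\mathbf u)=\psi_{\lambda/\mu}d_\lambda/d_\mu$. Otherwise $V_I(\mathbf u)=0$.
\end{lemma}
\begin{proof}
If the result is not a partition, there is a $j\notin I$ with $j+1\in I$ and $\mu_j'=\mu_{j+1}'$. Then $V_I(\mathbf u)$ contains the factor $[u_{j+1}-u_j-\delta]=0$.

For the first assertion, note that
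\begin{equation*}
d_\lambda=\prod_{1\leq j<i\leq M}\ \prod_{r=0}^{\lambda_j'-\lambda_i'-1}\frac{[(i-j+1)\delta+r\kappa]}{[(i-j)\delta+r\kappa]}.
\end{equation*}
Indeed, fix $j$ and $r<\lambda_j'$, and let $p=(l,j)$ with $l=\lambda_j'-r$. The index $i$ then runs over $\lambda_l<i\leq M$, and the product over $i$ telescopes to $[(M-j+1)\delta+r\kappa]/[h(p)]$. The numerator is $[M\delta-\chi(p')]$ for the box $p'=(r+1,j)$.

Now take a pair $j<i$ and put $x=u_i-u_j$. If $j\in I$ and $i\notin I$, the pair contributes $[x+\delta]/[x]$ both to $V_I(\mathbf u)$ and to $d_\lambda/d_\mu$. If $i\in I$ and $j\notin I$, it contributes $[x-\delta]/[x]$ to the former and $[x-\kappa]/[x+\delta-\kappa]$ to the latter. Other pairs contribute to neither. The quotient is $\psi_{\lambda/\mu}$.
\end{proof}

\section{Theta Function Identities}
\label{sec: theta}
Two known identities are needed. Both are stated for a general function $[x]$ in \cite[(2.5) and (3.1c)]{HLNR}.

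\begin{proposition}[Ruijsenaars \cite{R87}]
\label{prop: commute}
Let $T_I$ act on functions of $\mathbf u\in\mathbf C^M$ by replacing $u_i$ with $u_i-\kappa$ for all $i\in I$. Then the operators $D_r=\sum_{|I|=r}V_I(\mathbf u)T_I$ commute with one another.
\end{proposition}

\begin{proposition}[Kajihara and Noumi \cite{KN}]
\label{prop: KN}
For $\mathbf u,\mathbf v\in\mathbf C^M$ and $0\leq r\leq M$, the meromorphic function
\begin{equation*}
\sum_{|I|=r}V_I(\mathbf u)\prod_{i\in I}\prod_{j=1}^M\frac{[\gamma+u_i+v_j+\delta]}{[\gamma+u_i+v_j]}
\end{equation*}
is unchanged when $\mathbf u$ and $\mathbf v$ are exchanged.
\end{proposition}

Proposition \ref{prop: KN} is usually written with $\gamma=0$. The form above is equivalent because $V_I$ is translation invariant. It follows from the Frobenius determinant, and it underlies the kernel function identity for the operators $D_r$ \cite{R06}.

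Proposition \ref{prop: commute} gives the known fact that $P_\lambda$ is symmetric. By \eqref{eq: branching}, it suffices to see that $\sum_\nu\psi_{\lambda/\nu}\psi_{\nu/\mu}$, summed over $\mu\prec\nu\prec\lambda$ with $|\nu/\mu|=r$ and $|\lambda/\nu|=r'$, is symmetric in $r$ and $r'$. Take $M\geq\lambda_1$. By Lemma \ref{lemma: gauge}, this sum multiplied by $d_\lambda/d_\mu$ is the value at $\mathbf u(\mu)$ of the coefficient in $D_rD_{r'}$ of the shift taking $\mathbf u(\mu)$ to $\mathbf u(\lambda)$. The claim follows from $D_rD_{r'}=D_{r'}D_r$.

\section{Proof of Theorems \ref{thm: identity} and \ref{thm: macdonald}}
\label{sec: proof}
The main step shows that a horizontal strip can be moved from one argument of $K$ to the other. As in \cite{He}, a discrete set of parameters is treated first.

\begin{lemma}
\label{lemma: exchange}
For all partitions $\mu,\nu$ and all $r\geq0$,
\begin{equation}
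\label{eq: exchange}
\sum_{\lambda\succ\mu,\ |\lambda/\mu|=r}\psi_{\lambda/\mu}K(\lambda,\nu)=\sum_{\lambda\succ\nu,\ |\lambda/\nu|=r}\psi_{\lambda/\nu}K(\mu,\lambda).
\end{equation}
\end{lemma}
\begin{proof}
Keep $\gamma$ fixed and regard both sides as functions of $\alpha$, with $\beta=\gamma-\alpha$. First let $\alpha=-M\delta$ for an integer $M>\max(\mu_1,\nu_1)+r$. Every partition in \eqref{eq: exchange} has at most $M$ columns, and for such partitions
\begin{equation*}
w_\lambda=(-1)^{|\lambda|}d_\lambda\prod_{p\in\lambda}\frac{[\gamma+\chi(p)+M\delta]}{[\gamma+\chi(p)]}.
\end{equation*}
Write $u_j=u_j(\mu)$ and $v_j=u_j(\nu)$ for $1\leq j\leq M$. The product of $\omega(x+\chi(p'))$ over the boxes $p'$ in column $j$ of $\nu$ telescopes to
\begin{equation*}
\frac{[x+(j-1)\delta]}{[x+j\delta]}\cdot\frac{[x+v_j+\delta]}{[x+v_j]}.
\end{equation*}
Multiplying over $j$ gives
\begin{equation*}
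\frac{[x+M\delta]}{[x]}\prod_{p'\in\nu}\omega(x+\chi(p'))=\prod_{j=1}^M\frac{[x+v_j+\delta]}{[x+v_j]}.
\end{equation*}
If $\lambda/\mu$ occupies the columns in $I$, its boxes have contents $u_i$ for $i\in I$. Apply the last formula with $x=\gamma+u_i$, together with Lemma \ref{lemma: gauge}. The left side of \eqref{eq: exchange} becomes
\begin{equation*}
(-1)^rK(\mu,\nu)\sum_{|I|=r}V_I(\mathbf u)\prod_{i\in I}\prod_{j=1}^M\frac{[\gamma+u_i+v_j+\delta]}{[\gamma+u_i+v_j]}.
\end{equation*}
Since $K$ is symmetric, the right side is the same expression with $\mathbf u$ and $\mathbf v$ exchanged. The two agree by Proposition \ref{prop: KN}.

Now let $\alpha$ vary. Each term of \eqref{eq: exchange} depends on $\alpha$ only through $d=|\mu|+|\nu|+r$ factors of the form $[\alpha+\chi(p)][\gamma-\alpha+\chi(p)]$. By \eqref{eq: elliptic}, the difference of the two sides divided by $([\alpha][\gamma-\alpha])^d$ is an elliptic function of $\alpha$. It vanishes at $-M\delta$ for all large $M$, and these points are distinct modulo $L$. Hence it vanishes identically.
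\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: macdonald}]
For finite lists of variables $\mathbf x$ and $\mathbf y$, let
\begin{equation*}
S(\mathbf x;\mathbf y)=\sum_{\mu,\nu}K(\mu,\nu)P_\mu(\mathbf x)P_\nu(\mathbf y).
\end{equation*}
Expand $S(\mathbf x,z;\mathbf y)$ and $S(\mathbf x;\mathbf y,z)$ by \eqref{eq: branching}. The factors multiplying $z^rP_\mu(\mathbf x)P_\nu(\mathbf y)$ are the two sides of \eqref{eq: exchange}, so $S(\mathbf x,z;\mathbf y)=S(\mathbf x;\mathbf y,z)$. Using this $n$ times gives
\begin{equation*}
S(z_1,\dotsc,z_{m+n};\emptyset)=S(z_1,\dotsc,z_m;z_{m+n},\dotsc,z_{m+1}).
\end{equation*}
This is the theorem, because $K(\lambda,\emptyset)=w_\lambda$ and $P_\nu$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: identity}]
By continuity, assume that $[a+k]$, $[b+k]$ and $[c+k]$ are nonzero for all $k\in\mathbf Z$. Let $N=m+n$, and apply Theorem \ref{thm: macdonald} with
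\begin{equation*}
\delta=\kappa=1,\qquad(\alpha,\beta,\gamma)=(a+N-1,\,b+N-1,\,c+N-1).
\end{equation*}
If $\lambda$ has at most $M$ rows and $k_i=\lambda_i+M-i$, then
\begin{equation*}
\prod_{p\in\lambda}\frac1{[h(p)]}=\frac{\Delta[k_1,\dotsc,k_M]}{\prod_i[1]_{k_i}},\qquad
\prod_{p\in\lambda}[x+M-1+\chi(p)]=\prod_{i=1}^M\frac{[x]_{k_i}}{[x]_{M-i}}.
\end{equation*}
The first formula holds because the hook lengths in row $i$ and the numbers $k_i-k_j$, $j>i$, together form the list $1,\dotsc,k_i$ \cite[Ch.~I, \S1, Ex.~1]{Mac}.

Write $\doteq$ for equality up to a nonzero factor independent of the partitions. Taking $M=N$ gives
\begin{equation*}
w_\lambda\doteq\Delta[\mathbf k]\prod_i\frac{[a]_{k_i}[b]_{k_i}}{[1]_{k_i}[c]_{k_i}}.
\end{equation*}
For the other side, let $k_i=\mu_i+m-i$ for $i\leq m$ and $l_j=\nu_j+n-j$ for $j\leq n$. Taking $M=m$ gives
\begin{equation*}
w_\mu\doteq\Delta[k_1,\dotsc,k_m]\prod_{i=1}^m\frac{[a]_{k_i+n}[b]_{k_i+n}}{[1]_{k_i}[c]_{k_i+n}},
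\end{equation*}
and likewise for $w_\nu$. Here $\omega(x)=[x]^2/([x-1][x+1])$, so the factors $\omega$ coming from row $i$ of $\mu$ and row $j$ of $\nu$ telescope to
\begin{equation*}
\frac{[c+k_i+n-j][c+l_j+m-i]}{[c+N-i-j][c+k_i+l_j]}.
\end{equation*}
Therefore
\begin{equation*}
K(\mu,\nu)\doteq w_\mu w_\nu\,\frac{\prod_i[c+k_i]_n\prod_j[c+l_j]_m}{\prod_{i,j}[k_i+l_j+c]}.
\end{equation*}
Multiply Theorem \ref{thm: macdonald} by $\Delta(\mathbf z)$, write each Schur polynomial as a ratio of determinants, and use $[c]_{k+n}=[c]_k[c+k]_n$. The coefficient on the left is antisymmetric in $\mathbf k$, and the one on the right is antisymmetric in each block. Expanding the determinants thus gives \eqref{eq: identity} up to a constant factor.

To find the constant, let $E_M(x)=\prod_{r=0}^{M-1}[x]_r$. Then
\begin{equation*}
\prod_{r=0}^{m-1}[x]_{r+n}=E_m(x)C(x),\qquad\prod_{r=0}^{n-1}[x]_{r+m}=E_n(x)C(x),
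\end{equation*}
and consequently $E_N=E_mE_nC$. It follows that the part of lowest degree on each side of \eqref{eq: identity} is $C(a)C(b)E_N(a)E_N(b)\Delta(\mathbf z)/E_N(c)$. So the constant is $1$.
\end{proof}

\section{Proof of Theorem \ref{thm: converse}}
\label{sec: converse}
The proof has two halves. Associativity of multiplication shows that a series which splits, and is not of product type, depends continuously on its terms of degree at most three. Elliptic Gauss series are then shown to approximate those terms.

Let $\phi$ be the linear functional on symmetric functions with $\phi(s_\lambda)=f_\lambda$. Littlewood--Richardson coefficients describe both the product and the coproduct of Schur functions, so
\begin{equation}
\label{eq: coproduct}
F(\mathbf x,\mathbf y)=\sum_{\mu,\nu}\phi(s_\mu s_\nu)s_\mu(\mathbf x)s_\nu(\mathbf y).
\end{equation}
In this section $\chi(p)=j-i$ is the usual content, and partitions in subscripts are written without parentheses.

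\begin{lemma}
\label{lemma: pairs}
If $F$ splits and all $f_\lambda$ are nonzero, there are nonzero numbers $\omega_r$, $r\in\mathbf Z$, such that for all $\mu,\nu$,
\begin{equation}
\label{eq: pairs}
\phi(s_\mu s_\nu)=f_\mu f_\nu\,\Omega(\mu,\nu),\qquad\Omega(\mu,\nu)=\prod_{p\in\mu,\ p'\in\nu}\omega_{\chi(p)+\chi(p')}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $m,n$, put $N=m+n$, and let $\mu,\nu$ have at most $m,n$ rows. Cancel $\prod_{i\leq m<j}(z_i-z_j)$ from \eqref{eq: split} and compare with \eqref{eq: coproduct}. This writes $\phi(s_\mu s_\nu)$ as a function of $\mu$ times a function of $\nu$ times $\prod_{i,j}G(\mu_i+\nu_j+N-i-j)$. Hence
\begin{equation*}
\frac{\phi(s_\mu s_\nu)\phi(1)}{\phi(s_\mu)\phi(s_\nu)}=\prod_{i=1}^m\prod_{j=1}^n\frac{G(\mu_i+\nu_j+N-i-j)\,G(N-i-j)}{G(\mu_i+N-i-j)\,G(\nu_j+N-i-j)}.
\end{equation*}
By telescoping this is $\Omega(\mu,\nu)$, where $\omega_r=G(r+N)G(r+N-2)/G(r+N-1)^2$ for $r\geq2-N$.

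Given $r\geq2-N$, choose rectangles $\mu,\nu$ with $m,n$ rows whose corner boxes have contents summing to $r$. Let $\mu^-,\nu^-$ be obtained by deleting those boxes. Then
\begin{equation*}
\omega_r=\frac{\phi(s_\mu s_\nu)\phi(s_{\mu^-}s_{\nu^-})}{\phi(s_{\mu^-}s_\nu)\phi(s_\mu s_{\nu^-})}.
\end{equation*}
So $\omega_r$ does not change when $m$ and $n$ increase, and one sequence serves for all $\mu,\nu$.
\end{proof}

Replacing $f_\lambda$ by $\xi^{|\lambda|}f_\lambda$ affects neither \eqref{eq: pairs} nor the statement of Theorem \ref{thm: converse}. Call $F$ \emph{admissible} if $f_\emptyset=f_1=1$, all $f_\lambda$ are nonzero, and \eqref{eq: pairs} holds with nonzero $\omega_r$. Since $s_\lambda\mapsto s_{\lambda'}$ is a ring automorphism, \emph{conjugation}, which replaces $f_\lambda$ by $f_{\lambda'}$ and $\omega_r$ by $\omega_{-r}$, preserves admissibility.

Let $F$ be admissible and put $\rho=f_{21}/(f_2f_{11})$, which is fixed by conjugation. The Pieri rule and \eqref{eq: pairs} give
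\begin{equation}
\label{eq: low}
f_2+f_{11}=\omega_0,\qquad f_3+f_{21}=f_2\omega_0\omega_1,\qquad f_{111}+f_{21}=f_{11}\omega_0\omega_{-1}.
\end{equation}
Let $\Omega_r(\nu)=\prod_{p\in\nu}\omega_{r+\chi(p)}$. Evaluating $\phi$ on $(s_1s_\mu)s_\nu=s_\mu(s_1s_\nu)$ and dividing by $\phi(s_\mu s_\nu)$ gives
\begin{equation}
\label{eq: assoc}
\sum_p\frac{f_{\mu+p}}{f_\mu}\,\Omega_{\chi(p)}(\nu)=\sum_p\frac{f_{\nu+p}}{f_\nu}\,\Omega_{\chi(p)}(\mu),
\end{equation}
where $p$ runs over the boxes that can be added to $\mu$, respectively $\nu$.

Put $\pi_0=1$, and for $k\geq1$ put $\pi_k=\omega_0\dotsm\omega_{k-1}$ and $x_k=f_{k,1}/(f_k\pi_k)\neq0$. Since $f_{k+1}+f_{k,1}=f_k\pi_k$,
\begin{equation}
\label{eq: row}
f_{k+1}=f_k\pi_k(1-x_k).
\end{equation}
For $\mu=(k)$ and $\nu=(l)$, the left side of \eqref{eq: assoc} is $(1-x_k)\pi_{k+l}+\omega_{-1}x_k\pi_k\pi_{l-1}$. Thus
\begin{equation}
\label{eq: rows}
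(x_k-x_l)\pi_{k+l}=\omega_{-1}(x_k\pi_k\pi_{l-1}-x_l\pi_l\pi_{k-1}).
\end{equation}
The case $l=1$ is
\begin{equation}
\label{eq: row box}
(x_k-x_1)\omega_k=\omega_{-1}\left(x_k-x_1\omega_0/\omega_{k-1}\right).
\end{equation}
The $x_k$ are pairwise distinct. Indeed, for $k>l\geq1$, applying $\phi$ to $s_{k,l+1}=s_ks_{l+1}-s_{k+1}s_l$ and using \eqref{eq: row} gives
\begin{equation*}
0\neq f_{k,l+1}=\phi(s_ks_l)\pi_{k+l}(x_k-x_l).
\end{equation*}

\begin{lemma}
\label{lemma: invariant}
Let $F$ be admissible and let $J_r=\omega_{r-1}\omega_r\omega_{r+1}(\rho-\omega_r)$. Then $J_{-2}=J_{-1}=J_0=J_1=J_2\neq0$.
\end{lemma}
\begin{proof}
From $s_{31}+s_{211}=s_2s_{11}$ and $s_{22}=s_{21}s_1-s_2s_{11}$,
\begin{equation}
\label{eq: degree four}
f_{31}+f_{211}=f_2f_{11}\omega_{-1}\omega_0^2\omega_1,\qquad f_{22}=f_2f_{11}J_0.
\end{equation}
In particular $J_0\neq0$. Since $x_2/x_1=\rho/\omega_1$, the case $k=2$ of \eqref{eq: row box} reads $\omega_2(\rho-\omega_1)=\omega_{-1}(\rho-\omega_0)$. This says that $J_1=J_0$, and conjugation gives $J_{-1}=J_0$.

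Let $u=\omega_{-2}\omega_{-1}\omega_0$ and $v=\omega_1\omega_2\omega_3$. For $(\mu,\nu)=((3),(1,1))$ and $((2,1),(2))$, equation \eqref{eq: assoc} becomes
\begin{align*}
f_4\omega_2\omega_3+f_{31}\omega_{-2}\omega_{-1}&=\frac{f_3}{f_{11}}(f_{21}v+f_{111}u),\\
f_{31}\omega_2\omega_3+f_{22}\omega_0\omega_1+f_{211}\omega_{-2}\omega_{-1}&=\frac{f_{21}}{f_2}(f_3v+f_{21}u).
\end{align*}
Add these. On the left use $f_4+f_{31}=f_3\pi_3$ and \eqref{eq: degree four}, with $J_0=J_{-1}=u(\rho-\omega_{-1})$. On the right use $f_2+f_{11}=\omega_0$. The result is
\begin{equation*}
f_3\omega_0\omega_2v+f_{21}\omega_0\omega_1u=f_3\omega_0\rho v+\left(\frac{f_3f_{111}}{f_{11}}+\frac{f_{21}^2}{f_2}\right)u.
\end{equation*}
By \eqref{eq: low}, this rearranges to
\begin{equation*}
f_3\omega_0v(\rho-\omega_2)=f_3u\left(\frac{f_{21}}{f_2}-\frac{f_{111}}{f_{11}}\right)=f_3\omega_0u(\rho-\omega_{-1}).
\end{equation*}
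So $J_2=J_{-1}$, and conjugation gives $J_{-2}=J_1$.
\end{proof}

\begin{lemma}
\label{lemma: product}
Let $F$ be admissible. If $\omega_{-1}=\omega_0=\omega_1$, or if $\omega_{-2}=\omega_0=\omega_2$, then $F$ is of product type.
\end{lemma}
\begin{proof}
Suppose that $\omega_{-1}=\omega_0=\omega_1=\zeta$. If $k\geq2$ and $\omega_{k-1}=\zeta$, then $\omega_k=\zeta$ by \eqref{eq: row box}, since $x_k\neq x_1$. Induction and conjugation give $\omega_r=\zeta$ for all $r$. Then \eqref{eq: pairs} says that $s_\lambda\mapsto\zeta^{-\binom{|\lambda|}2}f_\lambda$ is a ring homomorphism. Applying it to the Cauchy identity shows that $F$ is of product type, with $H(z)=\sum_k\zeta^{-\binom k2}f_kz^k$.

Suppose next that $\omega_{-2}=\omega_0=\omega_2$. The equalities $J_{\pm1}=J_0$ become
\begin{equation*}
\omega_0(\rho-\omega_1)=\omega_{-1}(\rho-\omega_0),\qquad\omega_0(\rho-\omega_{-1})=\omega_1(\rho-\omega_0).
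\end{equation*}
Their sum gives $\omega_1+\omega_{-1}=2\omega_0$, because $\rho\neq0$. If $\omega_1=\omega_{-1}$, the first case applies. Otherwise their difference gives $\rho=2\omega_0$. For $\mu=(2,1)$ and $\nu=(1)$, the left side of \eqref{eq: assoc} is $\omega_0\phi(s_{21}s_1)/f_{21}$, so that equation reduces to
\begin{equation*}
\omega_1\omega_{-1}=f_2\omega_1+f_{11}\omega_{-1}.
\end{equation*}
Together with $f_2+f_{11}=(\omega_1+\omega_{-1})/2$ and $\omega_1\neq\omega_{-1}$, this forces $f_{11}=\omega_1/2$. But then $f_3=f_2(\omega_0\omega_1-\rho f_{11})=0$ by \eqref{eq: low}, a contradiction.
\end{proof}

\begin{lemma}
\label{lemma: continuity}
Let $F$ and $F^{(1)},F^{(2)},\dotsc$ be admissible, with $F$ not of product type. If $f_\lambda^{(t)}\to f_\lambda$ for $|\lambda|\leq3$, then $f_\lambda^{(t)}\to f_\lambda$ for all $\lambda$.
\end{lemma}
\begin{proof}
By Lemma \ref{lemma: product}, after conjugating all the series if necessary, $F$ has $\omega_{-2}\neq\omega_0$. Say that a quantity \emph{converges} if its value for $F^{(t)}$ tends to its value for $F$. It will be shown by induction on $k\geq3$ that $f_\lambda$ converges for $|\lambda|\leq k$ and that $\omega_r$ converges for $|r|\leq k$.

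By \eqref{eq: low}, $\omega_0$, $\omega_{\pm1}$ and $\rho$ converge. By Lemma \ref{lemma: invariant}, the equations $J_{\pm1}=J_0$ and $J_{\pm2}=J_0$ can be solved in turn for $\omega_{\pm2}$ and $\omega_{\pm3}$, with nonzero denominators. This settles $k=3$.

Assume the claim for $k$. The first task is to show that $x_k$ converges. Equation \eqref{eq: row box} is linear in $x_k$, with convergent coefficients, and the coefficient of $x_k$ is $\omega_k-\omega_{-1}$. This suffices unless $F$ has $\omega_k=\omega_{-1}$. In that case \eqref{eq: row box} shows that $F$ has $\omega_{k-1}=\omega_0$. For $\mu=(k)$ and $\nu=(1,1)$, equation \eqref{eq: assoc} reads
\begin{equation*}
\pi_k\bigl((1-x_k)\omega_{k-1}\omega_k+x_k\omega_{-2}\omega_{-1}\bigr)=\frac{f_{21}}{f_{11}}\,\omega_1\dotsm\omega_k+\frac{f_{111}}{f_{11}}\,\omega_{-2}\dotsm\omega_{k-3}.
\end{equation*}
This is again linear in $x_k$ with convergent coefficients, and the coefficient of $x_k$ tends to $\pi_k\omega_{-1}(\omega_{-2}-\omega_0)\neq0$. So $x_k$ converges in both cases.

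By \eqref{eq: row}, $f_{k+1}$ converges. The one-row Schur functions generate the ring of symmetric functions. Its part of degree $k+1$ is therefore spanned by $s_{k+1}$ and the products $s_\mu s_\nu$ with $\mu,\nu$ nonempty and $|\mu|+|\nu|=k+1$. For such a product, \eqref{eq: pairs} involves only $\omega_r$ with $|r|\leq k-1$. Hence $f_\lambda$ converges whenever $|\lambda|=k+1$. Finally, $x_k\neq x_2$, so \eqref{eq: rows} with $l=2$ shows that $\pi_{k+2}$ converges. So does $\omega_{k+1}=\pi_{k+2}/\pi_{k+1}$. This last step applies equally to the conjugate series, and there it gives the convergence of $\omega_{-k-1}$.
\end{proof}

For admissible $F$, let $\tau(F)=(\omega_{-1},\omega_0,\omega_1,\rho,f_2/f_{11})$. By Theorem \ref{thm: macdonald} and \eqref{eq: coproduct}, an elliptic Gauss series with $\xi=1/w_1$ is admissible. The next proof follows the standard way of attaching an elliptic curve to the initial values of a Somos-4 recurrence; see \cite{Hone}. The condition that $J_r$ be constant is a form of that recurrence.

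\begin{lemma}
\label{lemma: dense}
The values of $\tau$ on admissible elliptic Gauss series are dense in $\mathbf C^5$.
\end{lemma}
\begin{proof}
Any common nonzero value $\delta=\kappa$ may be used. Indeed, $[\delta x]/\delta$ is again a function of the permitted form, and passing to it and to $\alpha/\delta$, $\beta/\delta$ reduces to $\delta=1$ without changing $w_\lambda$. For such a series,
\begin{equation}
\label{eq: tau}
\omega_r=\omega(\gamma+r\delta),\qquad\rho=\omega(2\delta),\qquad\frac{f_2}{f_{11}}=\frac{[\gamma-\delta]}{[\gamma+\delta]}\cdot\frac{[\alpha+\delta][\gamma-\alpha+\delta]}{[\alpha-\delta][\gamma-\alpha-\delta]}.
\end{equation}

Suppose first that a lattice $L$ and a point $\delta$ with $2\delta\notin L$ are given. Put $y(x)=\wp(\delta)-\wp(x)$, and let $Q(y)=-4y^3+e_2y^2+e_1y+e_0$ be the cubic with $\wp'(x)^2=Q(y(x))$. Thus $e_0=\wp'(\delta)^2$, $e_1=-2\wp''(\delta)$ and $e_2=12\wp(\delta)$. The classical formula $\sigma(x+\delta)\sigma(x-\delta)=\sigma(x)^2\sigma(\delta)^2y(x)$ gives $\omega(x)=1/([\delta]^2y(x))$. Moreover,
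\begin{equation}
\label{eq: addition}
\begin{aligned}
y(x+\delta)\,y(x-\delta)\,y(x)^2&=e_0\bigl(y(x)-y(2\delta)\bigr),\\
2\bigl(y(x+\delta)+y(x-\delta)\bigr)y(x)^2&=-e_1y(x)-2e_0,\\
y(2\delta)&=e_2/4-e_1^2/(16e_0).
\end{aligned}
\end{equation}
The last two are the addition and duplication formulas for $\wp$. In the first, both sides have the same zeros and poles and both behave like $-e_0/x^2$ at $0$.

Conversely, take nonzero numbers $y_{-1},y_0,y_1,y_*$ with $y_0\neq y_*$. Substitute them for $y(x-\delta),y(x),y(x+\delta),y(2\delta)$ in \eqref{eq: addition}, and solve in turn for $e_0\neq0$, $e_1$ and $e_2$. The discriminant of the resulting cubic $Q$ is a rational function of the four numbers. It is not identically zero, because numbers which come from a lattice return the cubic of that lattice. So $Q$ has simple roots for a dense set of quadruples.

For such a quadruple, $Q(e_2/12-X)=4X^3-g_2X-g_3$, where $g_2,g_3$ are the invariants of some lattice $L$. Choose $\delta$ with $\wp(\delta)=e_2/12$. Then $2\delta\notin L$ because $e_0\neq0$, and $y(2\delta)=y_*$ by \eqref{eq: addition}. Choose $\gamma\notin L$ with $y(\gamma)=y_0$. By \eqref{eq: addition}, the numbers $y(\gamma\pm\delta)$ have the same sum and product as $y_{\pm1}$. After replacing $\gamma$ by $-\gamma$ if necessary, $y(\gamma\pm\delta)=y_{\pm1}$. Choose $\eta$ so that $[\delta]=1$. The expressions \eqref{eq: tau} for $\omega_{-1},\omega_0,\omega_1,\rho$ now equal the reciprocals of $y_{-1},y_0,y_1,y_*$.

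Since $y_0\neq0$, the points $\gamma\pm\delta$ are not in $L$. The last expression in \eqref{eq: tau} is an elliptic function of $\alpha$ by \eqref{eq: elliptic}. Its numerator and denominator have no common zero, as $2\delta,\gamma\notin L$. So it is nonconstant and takes every complex value.

Finally, an arbitrarily small change of $\alpha,\gamma,\delta$ ensures that no factor of any $w_\lambda$ vanishes. The five expressions are continuous at the chosen point, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: converse}]
After rescaling, $F$ is admissible by Lemma \ref{lemma: pairs}. By Lemma \ref{lemma: dense} there are admissible elliptic Gauss series $F^{(t)}$ with $\tau(F^{(t)})\to\tau(F)$. The formulas $f_{11}=\omega_0/(1+f_2/f_{11})$, $f_{21}=\rho f_2f_{11}$ and \eqref{eq: low} express the coefficients of degree at most three continuously in terms of $\tau$. So these coefficients converge, and by Lemma \ref{lemma: continuity} all coefficients converge. The uniqueness statement is Lemma \ref{lemma: continuity} applied to a constant sequence.
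\end{proof}

When $F$ is expanded in three blocks of variables, the coefficient of $s_\lambda(\mathbf x)s_\mu(\mathbf y)s_\nu(\mathbf z)$ is $\phi(s_\lambda s_\mu s_\nu)$. Outside the trivial case, it cannot be built from interactions between pairs of blocks.

\begin{corollary}
\label{cor: three}
Suppose that $F$ splits and that all $f_\lambda$ are nonzero. If $\phi(s_\lambda s_\mu s_\nu)$ is a product of three functions, each depending on only two of $\lambda,\mu,\nu$, then $F$ is of product type.
\end{corollary}
\begin{proof}
Rescale so that $F$ is admissible. The hypothesis implies
\begin{equation*}
\phi(s_\lambda s_\mu s_\nu)\phi(s_\lambda)\phi(s_\mu)\phi(s_\nu)=\phi(s_\lambda s_\mu)\phi(s_\lambda s_\nu)\phi(s_\mu s_\nu)\phi(1),
\end{equation*}
since both sides consist of the same twelve factors. For $\lambda=\mu=(1)$ this says that $f_2\Omega_1(\nu)+f_{11}\Omega_{-1}(\nu)=\omega_0\Omega_0(\nu)$. The choices $\nu=(1),(2),(1,1),(2,1)$ give, in this order,
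\begin{align*}
f_2\omega_1+f_{11}\omega_{-1}&=\omega_0^2,\\
f_2\omega_1\omega_2+f_{11}\omega_{-1}\omega_0&=\omega_0^2\omega_1,\\
f_2\omega_0\omega_1+f_{11}\omega_{-2}\omega_{-1}&=\omega_0^2\omega_{-1},\\
f_2\omega_1\omega_2+f_{11}\omega_{-2}\omega_{-1}&=\omega_{-1}\omega_0\omega_1.
\end{align*}
Add the second and third equations, and subtract the fourth and $\omega_0$ times the first. This gives $(\omega_1-\omega_0)(\omega_{-1}-\omega_0)=0$. By \eqref{eq: low}, the first equation reads $f_2(\omega_1-\omega_0)+f_{11}(\omega_{-1}-\omega_0)=0$. So both factors vanish, and Lemma \ref{lemma: product} applies.
\end{proof}

\section{Probabilistic Interpretation}
\label{sec: probability}
He \cite{He} read \eqref{eq: He} as a formula for the restriction of a random representation. The same reading applies here, because the elliptic identity with $\delta=\kappa$ still involves the ordinary characters of the unitary group. Let $c_{\mu\nu}^\lambda$ denote the ordinary Littlewood--Richardson coefficients.

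\begin{corollary}
\label{cor: LR}
Let $\delta=\kappa=1$ and $\gamma=\alpha+\beta$. Assume that $[k]\neq0$ for integers $k\geq1$ and that $[\gamma+k]\neq0$ for all integers $k$. Then $\sum_\lambda c_{\mu\nu}^\lambda w_\lambda=K(\mu,\nu)$ for all $\mu,\nu$.
\end{corollary}
\begin{proof}
Compare Theorem \ref{thm: macdonald} with \eqref{eq: coproduct} for $m$ and $n$ large.
\end{proof}

Keep these assumptions, fix $d\geq1$, and put $N=m+n$. Suppose that $w_\lambda>0$ for all partitions of $d$ with at most $N$ rows. For example, this holds if $[x]$ is a multiple of $\vartheta_1(\pi x/T)$ with nome in $(0,1)$, $\alpha,\beta>N-1$ and $T>\gamma+d$. Choose such a partition with probability $w_\lambda s_\lambda(1^N)/Z$, where $Z$ is the normalizing constant. Restrict the corresponding irreducible representation of $\U(N)$ to $\U(m)\times\U(n)$, and select an isotypic component with probability proportional to its dimension. Given $\lambda$, the component indexed by $(\mu,\nu)$ is selected with probability $c_{\mu\nu}^\lambda s_\mu(1^m)s_\nu(1^n)/s_\lambda(1^N)$. By Corollary \ref{cor: LR}, its overall probability is
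\begin{equation*}
\frac{w_\mu s_\mu(1^m)\,w_\nu s_\nu(1^n)}{Z}\prod_{p\in\mu,\ p'\in\nu}\omega\bigl(\gamma+\chi(p)+\chi(p')\bigr),\qquad|\mu|+|\nu|=d.
\end{equation*}
Each of the two partitions thus carries a weight of the same form as that of $\lambda$. Apart from the constraint on their total size, they interact only through the factor $\omega$ attached to each pair of boxes.

\end{document}
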